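# Sharp Convergence Rates for Sparse Matrix Time Series CP-factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for the loadings of a matrix time series CP-factor model in the setting of Chang, Du, Huang and Yao (2026). There the loading matrices may be rank-deficient, the autocovariances are sparse, and the white noise has unrestricted cross-sectional dependence. For $n$ observations of size $p\times q$ and $s$-sparse loadings, their rate is $s^2\{\log(pq)/n\}^{1/2}$. We give an estimator whose rate is minimax optimal at every level of noise dependence, under both exact and approximate sparsity. When the noise is bounded in every direction, this rate is $\{s\log(pq)/n\}^{1/2}$, and for stationary series the required sample size falls from $s^4\log(pq)$ to $s^2\log(pq)$. A second estimator needs neither a prescribed linear combination of the data nor any condition on the nonzero singular values of the individual loading matrices.

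## 1 Introduction

Many high-dimensional time series are recorded as matrices, and factor models are the usual means of reducing their dimension. Models of Tucker type (Wang, Liu and Chen, 2019) identify only two loading spaces. Models based on the canonical polyadic (CP) decomposition can identify the individual loading vectors. For a $p\times q$ series $Y_t$, the CP-factor model is
$$Y_t=A\,{\rm diag}(x_t)B^\top+\varepsilon_t,\qquad t\ge1.\tag{1}$$
Here $x_t\in\mathbb R^d$ is latent, $\varepsilon_t$ is white noise, and $A=(a_1,\dots,a_d)$ and $B=(b_1,\dots,b_d)$ have unit columns. The order $d\ge2$ is fixed and unknown, as are $d_1={\rm rank}(A)$ and $d_2={\rm rank}(B)$.

Chang, He, Yang and Yao (2023) and Han et al. (2024) estimate $(A,B)$ when $d_1=d_2=d$. Chang, Du, Huang and Yao (2026), hereafter CDHY, remove this restriction. Their main result, Theorem 2, bounds the error of every loading vector by $O_p(\Pi_{1,n}+\Pi_{2,n})$, where
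$$\Pi_{1,n}=(s_1s_2)^{1/2}\delta^{1-\iota},\qquad \Pi_{2,n}=(s_3s_4)^{1/2}\delta^{1-\iota},\qquad \delta=\{n^{-1}\log(pq)\}^{1/2}.$$
The numbers $s_1,\dots,s_4$ measure the $\ell_\iota$-sparsity, $0\le\iota<1$, of two families of lagged covariance matrices.

Two later papers are closely related. Chang, Huang, Yao and Yu (2026) obtain improved rates and limiting distributions for sparse loadings by projecting the data before thresholding. Their projection uses the dual vectors of the loadings, so it requires full column rank. Ye and Yau (2026) characterize identifiability and allow rank-deficient loadings. Their quasi-likelihood theory concerns pervasive factors and noise with independent entries. Neither paper covers the setting of CDHY, and we know of no minimax rate for it.

This paper finds that rate. To illustrate, take $\iota=0$ and loadings with $s$ nonzero entries, so that typically $s_1\asymp s_2\asymp s$ and $s_3\asymp s_4\asymp s^2$.

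| Result | Noise | Rate | Optimal |
|---|---|---|---|
| CDHY, Theorem 2 | any white noise | $s^2\delta$ | no, if $s\to\infty$ |
| Theorem 1 below | any white noise | $s\delta+s^2n^{-1/2}$ | yes |
| Theorem 1 below | bounded in every direction | $s^{1/2}\delta$ | yes |

Theorem 1 also covers all intermediate noise levels and gives separate rates for $A$ and $B$. For $\iota>0$ it raises the exponent of $\delta$ from $1-\iota$ to $1-\iota/2$. It makes no assumption on $(s_3,s_4)$. Theorem 2 is the matching lower bound. Theorem 3 instead drops every assumption on $(s_1,s_2)$ and on the prescribed linear combination of $Y_t$ used by CDHY.

The upper bounds rest on three observations. First, a well-conditioned low-rank matrix with sparse rows and columns has sparse singular vectors. Second, compressing $Y_t$ with any pilot matrices preserves the CP structure exactly, so pilot errors create no bias even when dual vectors do not exist. Third, a pilot thresholded far above the noise level is close in $\ell_1$ to a nonrandom matrix, so the sample can be reused without stationarity.

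Several tools come from earlier work. Detecting rank-one matrices by $2\times2$ minors is due to De Lathauwer (2006), and the reduction to a $d_1\times d_2$ series follows CDHY. Multiplying by a pilot before thresholding is used by Yang, Ma and Buja (2016) and by Chang, Huang, Yao and Yu (2026).

Section 2 introduces the covariance matrices, and Section 3 treats identification. Section 4 defines the estimators, and Section 5 states their properties. All proofs are in the supplementary material after the references.

*Notation.* Write $[m]=\{1,\dots,m\}$, and let $e_i$ be a coordinate vector. For a matrix $H$, let $\mathcal M(H)$ be its column space, $\sigma_i(H)$ its $i$-th largest singular value, and $\wedge^2H$ the matrix of its $2\times2$ minors. Its vectorization is $\vec H$, and ${\rm mat}(\cdot)$ is the inverse operation. Besides the spectral and Frobenius norms we use
$$|H|_\infty=\max_{i,j}|h_{ij}|,\qquad \|H\|_{2,1}=\sum_i|H_{i\cdot}|_2,\qquad [H]_\iota=\sum_{i,j}|h_{ij}|^\iota\quad(0^0=0).$$
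The last of these is subadditive. The Kronecker and Khatri–Rao products are $\otimes$ and $\odot$. The map $\mathcal T_\mu$ applies $h\mapsto{\rm sign}(h)(|h|-\mu)_+$ to each entry. We put
$$\beta=\frac12-\frac\iota4,\qquad \gamma=\frac{2-\iota}{2-2\iota}\ge1 .$$
The positive constants $C,c$ may change between uses and depend only on the fixed quantities in the conditions.

## 2 Preliminary

We keep the white noise assumption of CDHY. It allows the factors to be correlated with past noise.

**Condition 1.** $\mathbb E(\varepsilon_t)=0$ for all $t$, $\mathbb E(\varepsilon_t\otimes\varepsilon_s)=0$ for $t\ne s$, and $\mathbb E(x_{t,\ell}\varepsilon_s)=0$ for $\ell\in[d]$ and $t\le s$.

With $\bar Y=n^{-1}\sum_tY_t$, define
$$\Sigma(k)=\frac1{n-k}\sum_{t=k+1}^n\mathbb E\big[{\rm vec}(Y_t-\mathbb E\bar Y)\,{\rm vec}(Y_{t-k}-\mathbb E\bar Y)^\top\big].$$
Its sample version $\hat\Sigma(k)$ is obtained by deleting all the expectations. Let $\xi_t=\omega^\top\vec Y_t$ for a prescribed nonrandom $\omega$, and put $S_k={\rm mat}\{\Sigma(k)\omega\}$. This is the matrix $\Sigma_{Y,\xi}(k)$ of CDHY. For fixed $K$ and $\tilde K$, let
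$$S=(S_1,\dots,S_K),\qquad S'=(S_1^\top,\dots,S_K^\top),\qquad \Sigma=(\Sigma(1),\dots,\Sigma(\tilde K)),$$
with sample versions $\hat S,\hat S',\hat\Sigma$. By Condition 1, $\varepsilon_t$ is uncorrelated with $Y_{t-k}$. Hence
$$\Sigma=(B\odot A)\Gamma,\qquad S_k=AG_kB^\top\tag{2}$$
for some matrix $\Gamma$ and diagonal matrices $G_k$. Let $P$ and $Q$ be orthonormal bases of $\mathcal M(A)$ and $\mathcal M(B)$, and set
$$\Sigma_Z=(Q\otimes P)^\top\Sigma\,(I_{\tilde K}\otimes Q\otimes P).$$
The matrices $M_1,M_2,M$ of CDHY are $SS^\top$, $S'S'^\top$ and $\Sigma_Z\Sigma_Z^\top$.

## 3 Identification of $(A,B)$

### 3.1 Regular pairs

When $\Sigma$ has rank $d$, (2) shows that it determines the span of the matrices $a_\ell b_\ell^\top$. The loadings are identified if this span contains no other rank-one direction. We use a quantitative form of this property.

For $z\in\mathbb R^d$, let $\varrho(z)=(\sum_{\ell<m}z_\ell^2z_m^2)^{1/2}$. Call a pair $(U,V)$ of matrices with $d$ columns *$\kappa$-regular* if, for all $z$,
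$$\|U{\rm diag}(z)V^\top\|_F\ge\kappa|z|_2,\qquad \|\wedge^2\{U{\rm diag}(z)V^\top\}\|_F\ge\kappa\varrho(z).$$

**Condition 2.** $(A,B)$ is $\kappa$-regular for a constant $\kappa>0$.

Thus the minors vanish only on the coordinate axes, and only to first order. These are the properties by which Ye and Yau (2026) describe the interior of the identifiable set.

**Proposition 1.**

(i) Conditions 1–3 and 6 of CDHY imply Condition 2.

(ii) Suppose $(U,V)$ is $\kappa$-regular, its columns have norm at most $d^{1/2}$, and $\|U'-U\|_F+\|V'-V\|_F\le\epsilon\le1$. Then $(U',V')$ is $(\kappa-C\epsilon)$-regular. Also, $(O_1U,O_2V)$ has the same regularity constants as $(U,V)$ whenever $O_1,O_2$ have orthonormal columns.

(iii) If $(A,B)$ is $\kappa$-regular, then $(A^\top A,B^\top B)$ is $\kappa^2$-regular.

### 3.2 Sparsity of the singular vectors

CDHY impose sparsity on the rows and columns of covariance matrices, in the manner of Bickel and Levina (2008). Birnbaum et al. (2013) note, for spiked covariances, that sparse eigenvectors imply this type of sparsity and can be estimated faster than the whole matrix. We need a converse.

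**Proposition 2.** Let $H$ have rank $r$ and $\sigma_r(H)\ge\kappa$. Suppose every row satisfies $[\,\cdot\,]_\iota\le s$ and every column satisfies $[\,\cdot\,]_\iota\le s'$. Then every unit vector $u\in\mathcal M(H)$ satisfies
$$[u]_\iota\le Ck^{2\beta},\qquad |u|_1\le Ck^{1/2},\qquad\text{where } k=(s^\iota s'^{\,2-\iota})^{1/(2-2\iota)}$$
and $C$ depends only on $(r,\kappa,\iota)$.

## 4 Estimation

The estimators use a sequence $c_n\to0$ to select ranks and a sufficiently large constant $C_*$ in the thresholds. Each has two versions. The *full version* uses all the data in every step. The *split version* uses the first $\lfloor n/3\rfloor$ observations in its first step and the last $\lfloor n/3\rfloor$ in the other steps. An undefined output is replaced by an arbitrary unit vector.

### 4.1 Extracting the rank-one matrices

The following routine takes a matrix $\hat N$ whose columns are vectorized $m_1\times m_2$ matrices.

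1. Let $\hat d$ be the number of singular values of $\hat N$ above $c_n$. Let $\hat W\hat D\hat G^\top$ be its singular value decomposition truncated at rank $\hat d$.
2. Consider all $\Theta=(\theta_1,\dots,\theta_{\hat d})$ with $\sigma_{\hat d}(\Theta)\ge c_n$ whose columns lie in a fixed $n^{-1}$-net of the unit sphere of $\mathbb R^{\hat d}$. Choose one that minimizes $\max_\ell\|\wedge^2{\rm mat}(\hat W\theta_\ell)\|_F$.
3. Return $\hat d$, $\hat G$, the vectors $h_\ell=\hat G\hat D^{-1}\theta_\ell$, and the leading left and right singular vectors $\hat u_\ell,\hat v_\ell$ of ${\rm mat}(\hat W\theta_\ell)={\rm mat}(\hat Nh_\ell)$.

For fixed $\hat d$ this takes polynomial time. The grid search is chosen for its simple analysis under Condition 2, and we do not try to minimize its cost.

**Proposition 3.** Let $N=(V\odot U)F$ and $\sigma_d(N)\ge\kappa$, where $(U,V)$ is $\kappa$-regular with columns $u_\ell,v_\ell$ of norm at most $d^{1/2}$. Put $\eta=\|\hat N-N\|_2+n^{-1}$. There is a constant $C_0$, depending only on $(\kappa,d)$, with the following property. If $C_0\eta\le c_n\le1/C_0$, then $\hat d=d$ and, after relabelling and for suitable signs,
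$$|h_\ell|_2\le C,\qquad |Fh_\ell-g_\ell e_\ell|_2\le C\eta,\qquad \Big|\pm\hat u_\ell-\frac{u_\ell}{|u_\ell|_2}\Big|_2+\Big|\pm\hat v_\ell-\frac{v_\ell}{|v_\ell|_2}\Big|_2\le C\eta$$
for all $\ell\in[d]$ and some scalars with $c\le|g_\ell|\le C$.

### 4.2 Estimating $(A,B)$ with $\xi_t$

This procedure uses a level $\mu$ and a noise bound $\nu\in[1,\infty]$, both specified in Section 5.

*Step 1.* Let the columns of $\bar P$ be the left singular vectors of $\mathcal T_\mu(\hat S)$ with singular values above $c_n$, and let $\hat d_1$ be their number. Define $\bar Q$ and $\hat d_2$ from $\hat S'$ in the same way.

*Step 2.* Apply the routine to $\hat N=(\bar Q\otimes\bar P)^\top\hat\Sigma\,(I_{\tilde K}\otimes\bar Q\otimes\bar P)$. The matrix $\hat\Sigma$ is not thresholded.

*Step 3.* Put $\hat J=(\hat S_1\bar Q,\dots,\hat S_K\bar Q)$ and $\lambda_A=C_*\delta\min(\nu,\|\bar Q\|_{2,1})$. Let $\hat P$ consist of the $\hat d_1$ leading left singular vectors of $\mathcal T_{\lambda_A}(\hat J)$. Define $\hat Q$ symmetrically.

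*Step 4.* Let $\hat a_\ell$ and $\hat b_\ell$ be the unit vectors along $\hat P(\bar P^\top\hat P)^{-1}\hat u_\ell$ and $\hat Q(\bar Q^\top\hat Q)^{-1}\hat v_\ell$.

### 4.3 Estimating $(A,B)$ without $\xi_t$

*Step 1′.* Apply the routine to $\mathcal T_{C_*\delta}(\hat\Sigma)$. Collect the returned vectors $\hat u_\ell$ and $\hat v_\ell$ in $\tilde A$ and $\tilde B$, and call the returned right singular matrix $\tilde G$.

*Step 2′.* Apply the routine to $(\tilde B\otimes\tilde A)^\top\hat\Sigma\tilde G$, obtaining new $h_\ell,\hat u_\ell,\hat v_\ell$.

*Step 3′.* Put $\hat H_\ell={\rm mat}(\hat\Sigma\tilde Gh_\ell)$. Let $\check a_\ell$ and $\check b_\ell$ be the unit vectors along $\mathcal T_{C_*\delta}(\hat H_\ell\tilde B\hat v_\ell)$ and $\mathcal T_{C_*\delta}(\hat H_\ell^\top\tilde A\hat u_\ell)$.

This procedure never estimates $d_1$ or $d_2$.

## 5 Asymptotic properties

Fix $r_1\in(0,2]$, $r_2\in(0,1]$ and a constant $L\ge1$. For nonrandom $w\in\mathbb R^{pq}$, define the seminorm
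$$\|w\|_Y=\sup_t\sup_{m\ge1}m^{-1/r_1}\big(\mathbb E|w^\top\vec Y_t|^m\big)^{1/m}.$$
A constant bound on $\|w\|_Y$ is equivalent to a tail bound $C\exp(-cx^{r_1})$ for $w^\top\vec Y_t$. Let $\alpha(k)$ be the strong mixing coefficients of $\{Y_t\}$. Throughout, $pq\to\infty$ and $\log(pq)\ll n^{c}$ for a sufficiently small $c$ depending only on $(r_1,r_2)$.

**Condition 3.** $\max_{i\in[pq]}\|e_i\|_Y\le L$, $\ \alpha(k)\le L\exp(-\kappa k^{r_2})$ for $k\ge1$, and $\|\Sigma\|_2\le L$.

**Condition 4.** $\|\omega\|_Y\le L$, $\|S\|_2\le L$, and $\min\{\sigma_{d_1}(S),\sigma_{d_2}(S'),\sigma_d(\Sigma_Z)\}\ge\kappa$. For $k\in[K]$, each row of $S_k$ has $[\,\cdot\,]_\iota\le s_1$ and each column has $[\,\cdot\,]_\iota\le s_2$.

**Condition 5.** $\sigma_d(\Sigma)\ge\kappa$. For $k\in[\tilde K]$, each row of $\Sigma(k)$ has $[\,\cdot\,]_\iota\le s_3$ and each column has $[\,\cdot\,]_\iota\le s_4$.

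The assumptions of Theorem 2 of CDHY imply all five conditions, by Proposition 1(i) and $\sigma_d(\Sigma)\ge\sigma_d(\Sigma_Z)$. Each of our upper bounds uses only one of Conditions 4 and 5.

A *noise bound* is any $\nu\in[1,\infty]$ such that $\|w\|_Y\le L\nu$ for all unit vectors $w$. This is not an additional assumption, because $\nu=\infty$ always qualifies. A bounded $\nu$ is available if, for example, the factors are uniformly sub-Gaussian and the noise is Gaussian with covariance of bounded spectral norm. In all cases,
$$\|w\|_Y\le L\min(\nu|w|_2,|w|_1).\tag{3}$$

Proposition 2 suggests the effective sparsities
$$k_A=(s_1^\iota s_2^{2-\iota})^{1/(2-2\iota)},\qquad k_B=(s_2^\iota s_1^{2-\iota})^{1/(2-2\iota)}.$$
For $\iota=0$ they equal $s_2$ and $s_1$. Under Condition 4 they are bounded below by Proposition 2, so after multiplying $s_1,s_2$ by a constant we may assume $k_A,k_B\ge1$. Put
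$$\nu_A=\min(\nu,k_A^{1/2}),\qquad \nu_B=\min(\nu,k_B^{1/2}),\qquad \tau=\min\{\nu,(k_Ak_B)^{1/2}\},$$
$$R_A=(k_A\nu_B^2\delta^2)^\beta+\frac{\tau^2}{\sqrt n},\qquad R_B=(k_B\nu_A^2\delta^2)^\beta+\frac{\tau^2}{\sqrt n}.$$

Let $\mathcal D(\hat A,A)$ be the minimum of $\max_\ell|\pm\hat a_{j_\ell}-a_\ell|_2$ over signs and permutations, with $\mathcal D=2$ if $\hat d\ne d$. In the upper bounds below, one permutation serves for both $A$ and $B$. The bounds are uniform over all models that satisfy the conditions with given constants.

**Theorem 1.** Let Conditions 1–4 hold and let $\nu$ be a noise bound. Use the procedure of Section 4.2 in one of the following ways:

(i) the full version with $\mu=\delta^{1/2}$;

(ii) the split version with $\mu=C_*\delta$, when $\{Y_t\}$ is weakly stationary.

If $(k_Ak_B\mu^2)^\beta+\tau^2n^{-1/2}\ll c_n\ll1$, then $\mathbb P\{(\hat d_1,\hat d_2,\hat d)=(d_1,d_2,d)\}\to1$ and
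$$\mathcal D(\hat A,A)=O_p(R_A),\qquad \mathcal D(\hat B,B)=O_p(R_B).$$

**Remark 1.** A suitable $c_n$ exists in case (i) when $k_Ak_B\delta\to0$. It exists in case (ii) when $\Pi_{1,n}+\tau^2n^{-1/2}\to0$.

The typical relation among the sparsity parameters is $s_3\asymp s_4\asymp s_1s_2$. Indeed, a factor uncorrelated with the noise and with the other factors contributes a multiple of $ab^\top$ to $S_k$ and a multiple of $(b\otimes a)(b\otimes a)^\top$ to $\Sigma(k)$. Whenever $s_3s_4\gtrsim(s_1s_2)^2$, we have $k_Ak_B\delta\lesssim\Pi_{2,n}^{1/(1-\iota)}$, so the hypotheses of CDHY suffice for case (i). Even with $\nu=\infty$, we then have
$$R_A+R_B\lesssim\Pi_{1,n}^{\gamma}+\frac{\Pi_{2,n}^{1/(1-\iota)}}{\sqrt{\log(pq)}}.$$
This is $o(\Pi_{1,n}+\Pi_{2,n})$ if $\iota>0$ or $s_1s_2\to\infty$. For bounded $\nu$, the rate is $R_A\asymp(k_A\delta^2)^\beta$, and case (ii) allows $\Pi_{2,n}$ to diverge.

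The next theorem shows that neither term of $R_A$ or $R_B$ can be improved. Fix $U\in\mathbb R^{d_1\times d}$ and $V\in\mathbb R^{d_2\times d}$ with unit columns and full row rank. Assume they meet the identification conditions of CDHY, namely ${\rm rank}(V\odot U)=d$ and ${\rm rank}(\Omega)=d(d-1)/2$, with $\Omega$ as recalled in Section A.1.

For positive integers $k_A,k_B$ and $\nu\in[1,\infty]$, let $\mathcal P$ be the class of stationary Gaussian models (1) with the following properties. The ranks are $(d,d_1,d_2)$, the factors are independent of the noise, and $\nu$ is a noise bound. All the conditions of CDHY hold, for a common known $\omega$, with
$$s_1=Lk_B^{1-\iota/2}k_A^{-\iota/2},\qquad s_2=Lk_A^{1-\iota/2}k_B^{-\iota/2},\qquad s_3=s_4=L(k_Ak_B)^{1-\iota}.\tag{4}$$
Up to constants, (4) inverts the definition of $(k_A,k_B)$ and sets $s_3=s_4=s_1s_2$.

**Theorem 2.** Let $K,\tilde K\ge d$, $\log p\asymp\log q$ and $R_A+R_B\to0$. Suppose that $k_A^{1-\iota/2}n^{\iota/2}\le p^{1-c_0}$ and $k_B^{1-\iota/2}n^{\iota/2}\le q^{1-c_0}$ for a fixed $c_0>0$. Then, for suitable $\omega$, suitable fixed constants in the conditions, and all large $n$,
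$$\inf_{\hat A}\sup_{\mathcal P}\mathbb P\{\mathcal D(\hat A,A)\ge cR_A\}\ge\frac14,\qquad \inf_{\hat B}\sup_{\mathcal P}\mathbb P\{\mathcal D(\hat B,B)\ge cR_B\}\ge\frac14,$$
where the infima are over all estimators.

**Remark 2.** Theorems 1 and 2 identify the minimax rate wherever both apply. We do not claim optimality when $s_3$ or $s_4$ is of smaller order than $s_1s_2$.

A sharper analysis of the estimator of CDHY would not reach this rate. Section C.4 shows that, for $\nu=1$, its error exceeds $R_A$ by a factor of order at least $k_B^\beta$ at some model in $\mathcal P$.

Condition 4 presumes that an informative $\xi_t$ is known. It also fails when $A$ or $B$ has a small nonzero singular value. The last theorem avoids both restrictions.

**Theorem 3.** Let Conditions 1–3 and 5 hold, and let $\Pi_{2,n}^\gamma\ll c_n\ll1$.

(i) The full version of Step 1′ satisfies $\mathbb P(\hat d=d)\to1$ and
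$$\mathcal D(\tilde A,A)+\mathcal D(\tilde B,B)=O_p(\Pi_{2,n}^\gamma).$$

(ii) Suppose also that $\{Y_t\}$ is weakly stationary and that $\nu$ is bounded. With probability tending to one, the split version of Steps 1′–3′ returns $d$ pairs which, after relabelling and for suitable signs, satisfy
$$|\pm\check a_\ell-a_\ell|_2^2\le C\sum_{i=1}^p\min(a_{i,\ell}^2,\delta^2),\qquad |\pm\check b_\ell-b_\ell|_2^2\le C\sum_{j=1}^q\min(b_{j,\ell}^2,\delta^2),\qquad \ell\in[d].$$

**Remark 3.** Part (i) holds for all values of $s_1,\dots,s_4$. It replaces $\Pi_{1,n}+\Pi_{2,n}$ by $\Pi_{2,n}^\gamma$ under fewer assumptions than CDHY make.

In part (ii), the error of each loading vector depends only on its own sparsity. If $[a_\ell]_\iota\lesssim k_A^{2\beta}$, the error is $O_p\{(k_A\delta^2)^\beta\}$, which is optimal by Theorem 2. The bound holds uniformly across full-rank, nearly collinear and rank-deficient loadings that satisfy the conditions.

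# Supplementary Material

We abbreviate "with probability tending to one" to "w.h.p.". We use Weyl's inequality and the following form of Wedin's theorem. If $\sigma_r(H)-\sigma_{r+1}(H)\ge c$, the matrices of $r$ leading left singular vectors of $H$ and $H'$ differ, after a rotation, by at most $C\|H-H'\|_F$ in Frobenius norm.

## A Proofs of Propositions 1–3

Since $\wedge^2H$ is the restriction of $H\otimes H$ to antisymmetric tensors, we have $\|\wedge^2H\|_F^2=\sum_{i<j}\sigma_i^2(H)\sigma_j^2(H)$ and
$$\|\wedge^2H-\wedge^2H'\|_F\le(\|H\|_F+\|H'\|_F)\|H-H'\|_F.\tag{S.1}$$

### A.1 Proof of Proposition 1

(i) Conditions 1(i) and 3(i) of CDHY give $\sigma_d(B\odot A)\ge c$, which is the first inequality in the definition of regularity.

Let $E_\ell=u_\ell v_\ell^\top$, where $u_\ell,v_\ell$ are the coordinates of $a_\ell,b_\ell$ in orthonormal bases of $\mathcal M(A),\mathcal M(B)$. Let $W_1,\dots,W_d$ be an orthonormal basis of the span of the $E_\ell$. Let $\Psi$ be the symmetric bilinear map for which $\Psi(H,H)$ has entries $2(h_{ik}h_{jl}-h_{il}h_{jk})$. The matrix $\Omega$ has columns $\Psi(W_i,W_j)$, $i\le j$. Condition 6 of CDHY states that $\sigma_{d(d-1)/2}(\Omega)\ge c$ for one choice of these bases.

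Let $D$ have the $d(d-1)/2$ columns $\Psi(E_\ell,E_m)$, $\ell<m$. Each $W_i$ is a combination of the $E_\ell$ with bounded coefficients, and $\Psi(E_\ell,E_\ell)=0$. Hence $\Omega=DT$ with $\|T\|_2\le C$, and the smallest singular value of $D$ is at least $c$. For $H=\sum_\ell z_\ell E_\ell$, it follows that
$$4\|\wedge^2H\|_F=|\Psi(H,H)|_2=2\,|D\,(z_\ell z_m)_{\ell<m}|_2\ge c\varrho(z).$$
Finally, $H$ and $A{\rm diag}(z)B^\top$ have the same nonzero singular values.

(ii) By the Cauchy–Binet formula,
$$\wedge^2\{U{\rm diag}(z)V^\top\}=(\wedge^2U)D_z(\wedge^2V)^\top,$$
where $D_z={\rm diag}\{(z_\ell z_m)_{\ell<m}\}$ and $\|D_z\|_F=\varrho(z)$. By (S.1), passing to $(U',V')$ changes this matrix by at most $C\epsilon\varrho(z)$. It changes $U{\rm diag}(z)V^\top$ by at most $C\epsilon|z|_2$. The last claim holds because both norms in the definition depend only on singular values.

(iii) For conformable matrices,
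$$\|XDX'^\top\|_F^2=\langle X^\top XDX'^\top X',D\rangle\le\|X^\top XDX'^\top X'\|_F\|D\|_F.$$
Apply this with $(X,D,X')=(A,{\rm diag}(z),B)$ and with $(\wedge^2A,D_z,\wedge^2B)$. ∎

### A.2 Proof of Proposition 2

Let $R$ and $R'$ be the suprema of $[\,\cdot\,]_\iota$ over the unit vectors of $\mathcal M(H)$ and $\mathcal M(H^\top)$. A unit vector $v\in\mathcal M(H^\top)$ satisfies $1\le|v|_\infty^{2-\iota}R'$. For a unit vector $u\in\mathcal M(H)$ we have $|H^\top u|_2\ge\kappa$, and therefore
$$|H^\top u|_\infty\ge\kappa R'^{\,-1/(2-\iota)}.$$

Let $H_0$ consist of $r$ columns of $H$ that span the largest $r$-dimensional volume, a device taken from Goreinov and Tyrtyshnikov (2001). By Cramer's rule, every column of $H$ is a combination of these columns with coefficients in $[-1,1]$. Hence $|H^\top u|_\infty\le r^{1/2}|H_0^\top u|_2$, which gives $\sigma_r(H_0)\ge cR'^{\,-1/(2-\iota)}$.

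Every unit vector $u\in\mathcal M(H)$ is thus $H_0w$ with $|w|_\infty\le CR'^{\,1/(2-\iota)}$. Subadditivity yields $R\le Cs'R'^{\,\iota/(2-\iota)}$. By symmetry, $R'\le CsR^{\iota/(2-\iota)}$. Combining the two gives
$$R^{(4-4\iota)/(2-\iota)^2}\le Cs's^{\iota/(2-\iota)},$$
that is, $R\le Ck^{2\beta}$. By Hölder's inequality, $|u|_1\le[u]_\iota^{1/(2-\iota)}\le Ck^{1/2}$. ∎

### A.3 Proof of Proposition 3

Weyl's inequality gives $\hat d=d$, $\sigma_d(\hat N)\ge\kappa/2$ and $\|\hat W\hat D\hat G^\top-N\|_2\le2\eta$. In particular $|h_\ell|_2\le2/\kappa$.

A unit vector of $\mathcal M(N)=\mathcal M(V\odot U)$ equals $Nx$ with $|x|_2\le1/\kappa$. It therefore lies within $2\eta/\kappa$ of $\mathcal M(\hat W)$. The normalized columns of $V\odot U$ form a matrix with $\sigma_d\ge\kappa/d$. So there is a $\Theta^0$ with columns in the net such that $\hat W\Theta^0$ is within $C\eta$ of that matrix. This $\Theta^0$ is feasible, and by (S.1) its objective value is at most $C\eta$.

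Let $\Theta$ be the minimizer. Fix $\ell$, and put $H={\rm mat}(\hat Nh_\ell)$ and $z=Fh_\ell$. Then
$$\|H\|_F=1,\qquad \|\wedge^2H\|_F\le C\eta,\qquad \|H-U{\rm diag}(z)V^\top\|_F\le2\eta/\kappa.$$
Regularity and (S.1) give $c\le|z|_2\le C$ and $\varrho(z)\le C\eta$. Let $z_j$ be the entry of largest modulus. Since $\varrho(z)\ge|z_j|\,|z-z_je_j|_2$, we obtain $|z-z_je_j|_2\le C\eta$. Thus $H$ is within $C\eta$ of $\pm u_jv_j^\top/(|u_j|_2|v_j|_2)$.

If two values of $\ell$ led to the same $j$, then $\sigma_d(\Theta)\le C\eta<c_n$ for large $C_0$, contradicting feasibility. So $\ell\mapsto j$ is a permutation. Wedin's theorem gives the bounds on $\hat u_\ell$ and $\hat v_\ell$. ∎

## B Proof of Theorem 1

Write $D_k(w,w')=w^\top\{\hat\Sigma(k)-\Sigma(k)\}w'$. The following lemmas are proved in Section E.

**Lemma B1.** Let Condition 3 hold and let $k$ be fixed. Suppose $\|w\|_Y\le M$ and $\|w'\|_Y\le M'$ for nonrandom $M,M'\ge1$. Assume one of the following.

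(a) Both $w$ and $w'$ are nonrandom.

(b) The series is weakly stationary, and $\hat\Sigma(k)$ is computed from its last third. Each of $w,w'$ is either nonrandom or a function of the first third with entries in $[-1,1]$. The seminorm is evaluated at the realized vector.

Then $D_k(w,w')=O_p(MM'n^{-1/2})$. Moreover, $|D_k(w,w')|\le CMM'\delta$ holds w.h.p. simultaneously over any $O\{(pq)^2\}$ such pairs, each with its own $M,M'$.

In case (b) it is enough that the bounds on $w,w'$ hold w.h.p., since the random vectors can be set to zero otherwise.

**Lemma B2.** If $|\hat H-H|_\infty\le\mu$, then every entry of $\mathcal T_\mu(\hat H)$ is at most the corresponding entry of $H$ in modulus, and
$$\|\mathcal T_\mu(\hat H)-H\|_F^2\le\sum_{i,j}\min(h_{ij}^2,4\mu^2)\le4[H]_\iota\,\mu^{4\beta}.$$

Put $\zeta=(k_Ak_B\mu^2)^\beta$, $\rho_A=(k_A\nu_B^2\delta^2)^\beta$ and $\rho_B=(k_B\nu_A^2\delta^2)^\beta$. Then $\rho_A,\rho_B\le\zeta\to0$. Each statement about $A$ below has a symmetric counterpart for $B$.

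### B.1 The pilot matrices

By (2) and Condition 4, $\mathcal M(S)=\mathcal M(A)$ and $\mathcal M(S')=\mathcal M(B)$. Proposition 2 gives
$$[P]_\iota\le Ck_A^{2\beta},\qquad \|P\|_{2,1}\le Ck_A^{1/2},\tag{S.2}$$
and likewise for $Q$. Since $S_k=P(P^\top S_kQ)Q^\top$, we also have $[S]_\iota\le C(k_Ak_B)^{2\beta}$.

Let $\tilde S=\mathcal T_\mu(\hat S)$. By Lemma B1(a), $|\hat S-S|_\infty\le C\delta\le\mu/2$ w.h.p. We work on this event. Lemma B2 gives $\|\tilde S-S\|_F\le C\zeta\ll c_n$. Hence
$$\hat d_1=d_1,\qquad \|\bar P\bar P^\top-PP^\top\|_2\le C\zeta.\tag{S.3}$$
The matrix $\bar P$ equals $\tilde S$ times a matrix of bounded norm, and $S=PP^\top S$. By Lemma B2 again,
$$|\bar P_{i\cdot}|_2\le C|\tilde S_{i\cdot}|_2\le C|S_{i\cdot}|_2\le C|P_{i\cdot}|_2,\qquad\text{so}\qquad \|\bar P\|_{2,1}\le Ck_A^{1/2}.\tag{S.4}$$

### B.2 The compressed sampling errors

Define $N$ and $J$ as $\hat N$ and $\hat J$, with $\Sigma,S_k$ in place of $\hat\Sigma,\hat S_k$ but with the same random $\bar P,\bar Q$. We claim that
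$$\|\hat N-N\|_2=O_p\{\tau^2n^{-1/2}+\min(\rho_A,\rho_B)\},\qquad |\hat J-J|_\infty\le\lambda_A\ \text{ w.h.p.}\tag{S.5}$$

*The split version.* By (3) and (S.4), $\|\bar q\otimes\bar p\|_Y\le C\tau$ for all columns $\bar p$ of $\bar P$ and $\bar q$ of $\bar Q$. The matrix $\hat N-N$ has a bounded number of entries, so Lemma B1(b) gives the first claim. For the second, apply the lemma with $w=(\bar q\otimes e_i)/\min(\nu,\|\bar Q\|_{2,1})$ and $w'=\omega$.

*The full version.* Here $\mu=\delta^{1/2}$ and $\zeta=(k_Ak_B\delta)^\beta$. Let $S^*=\mathcal T_\mu(S)$, and let $P^*$ consist of its $d_1$ leading left singular vectors. Both matrices are nonrandom. Lemma B2 gives $\|S^*-S\|_F\le C\zeta$. So $S^*$ has a singular value gap of at least $\kappa/2$ at $d_1$, and (S.4) holds for $P^*$ too.

Both $\tilde S$ and $S^*$ vanish wherever the entry of $S$ is at most $\mu/2$ in modulus. The number of other entries is at most $C[S]_\iota\mu^{-\iota}\le C\zeta^2/\delta$. At each of them, $\tilde S$ and $S^*$ differ by at most $C\delta$. By Wedin's theorem there is an orthogonal $O_1$ with
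$$\|\bar PO_1-P^*\|_F\le C\zeta\delta^{1/2}.$$

Row $i$ of $\bar P$ or $P^*$ can be nonzero only if $|S_{i\cdot}|_2>\mu/2$, and hence only if $|P_{i\cdot}|_2\ge c\mu$. By (S.2), there are at most $Ck_A^{2\beta}\mu^{-\iota}=C\zeta^2k_B^{-2\beta}/\delta$ such rows. The Cauchy–Schwarz inequality now gives, for large $n$,
$$\|\bar PO_1-P^*\|_{2,1}\le C\zeta^2k_B^{-\beta}\le k_B^{-\beta},\qquad \|\bar QO_2-Q^*\|_{2,1}\le k_A^{-\beta},\tag{S.6}$$
where $Q^*$ and $O_2$ are defined symmetrically.

Write $\bar QO_2=Q^*+(\bar QO_2-Q^*)$. By Lemma B1(a), (3) and (S.6), w.h.p. every row of $(\hat S_k-S_k)\bar Q$ has norm at most
$$C\delta\min(\nu,\|Q^*\|_{2,1})+C\delta.$$
Since $\|Q^*\|_{2,1}\le\|\bar Q\|_{2,1}+1\le2\|\bar Q\|_{2,1}$, this proves the second claim in (S.5).

For the first claim we may replace $\bar P,\bar Q$ by $\bar PO_1,\bar QO_2$. Write their columns as $\bar p=p^*+\Delta$ and $\bar q=q^*+\Delta'$. Then
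$$\bar q\otimes\bar p=q^*\otimes p^*+\sum_i\Delta_i\,(q^*\otimes e_i)+\sum_j\Delta_j'\,(e_j\otimes p^*)+\sum_{i,j}\Delta_i\Delta_j'\,(e_j\otimes e_i).$$
The vectors on the right form a nonrandom family of size $O(pq)$. By (3), the four types have seminorms at most $C\tau$, $C\nu_B$, $C\nu_A$ and $C$. By (S.6), the absolute coefficients in the three sums, weighted by these bounds, total at most $C\vartheta$, where
$$\vartheta=\nu_Bk_B^{-\beta}+\nu_Ak_A^{-\beta}\le2\tau.$$
Expand both arguments of $D_k$ in this way. Apply the first bound of Lemma B1(a) to the leading term and the simultaneous bound to all the others. This gives
$$\|\hat N-N\|_2=O_p(\tau^2n^{-1/2}+\delta\tau\vartheta).$$

It remains to bound $\delta\tau\vartheta$. Put $y=k_A^{1/2}\nu_B\delta$. Since $k_Ak_B\delta\le1$ for large $n$, we have $y\le(k_Ak_B)^{-1/2}$, and so
$$\rho_A=y^{1-\iota/2}\ge y\,(k_Ak_B)^{\iota/4}.$$
Use $\tau\le(k_Ak_B)^{1/2}$ for the first term of $\vartheta$. For the second, use $\tau\le k_A^{1/2}\nu_B$ and $\nu_A\le k_A^{1/2}$. We obtain
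$$\delta\tau\vartheta\le y\,(k_B^{\iota/4}+k_A^{\iota/4})\le2\rho_A.$$
By symmetry, $\delta\tau\vartheta\le2\rho_B$. This proves (S.5).

### B.3 The loading vectors

By (2), we have the exact identity
$$N=\{(\bar Q^\top B)\odot(\bar P^\top A)\}F,\qquad F=\Gamma(I_{\tilde K}\otimes\bar Q\otimes\bar P).$$
By (S.3) and Proposition 1(ii), the pair $(\bar P\bar P^\top A,\bar Q\bar Q^\top B)$ is $\kappa/2$-regular. Hence so is $(\bar P^\top A,\bar Q^\top B)$. Also $\sigma_d(N)\ge\sigma_d(\Sigma_Z)-C\zeta\ge\kappa/2$, because $\|\Sigma\|_2\le L$.

By (S.5), $\eta=\|\hat N-N\|_2+n^{-1}$ is $o_p(c_n)$ and $O_p\{\min(R_A,R_B)\}$. Proposition 3 therefore applies w.h.p. It gives $\hat d=d$ and, after relabelling,
$$\Big|\pm\hat u_\ell-\frac{\bar P^\top a_\ell}{|\bar P^\top a_\ell|_2}\Big|_2\le C\eta.\tag{S.7}$$

Next, $JJ^\top=\sum_kS_k\bar Q\bar Q^\top S_k^\top$ is within $C\zeta$ of $SS^\top$, so $\sigma_{d_1}(J)\ge\kappa/2$. The columns of $J$ lie in $\mathcal M(A)$ and have bounded norm, so $[J]_\iota\le Ck_A^{2\beta}$. By (S.4), $\lambda_A\le C\nu_B\delta$. Lemma B2 and Wedin's theorem give
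$$\|\hat P\hat P^\top-PP^\top\|_2\le C\rho_A.$$
Together with (S.3), this shows that $\Lambda=\hat P(\bar P^\top\hat P)^{-1}$ has bounded norm. Since $\Lambda\bar P^\top$ is the identity on $\mathcal M(\hat P)$,
$$|\Lambda\bar P^\top a_\ell-a_\ell|_2=|(\Lambda\bar P^\top-I)(I-\hat P\hat P^\top)a_\ell|_2\le C\rho_A.$$
By (S.7), a scalar multiple of $\Lambda\hat u_\ell$ is within $C(\rho_A+\eta)$ of $a_\ell$. The inequality
$$\Big|\frac{x}{|x|_2}-\frac{x'}{|x'|_2}\Big|_2\le\frac{2|x-x'|_2}{|x'|_2}\tag{S.8}$$
then gives $|\pm\hat a_\ell-a_\ell|_2\le C(\rho_A+\eta)=O_p(R_A)$. The same labelling works for $B$. ∎

## C Proof of Theorem 2

By symmetry it suffices to treat $A$. We prove the bound separately for each of the two terms of $R_A$ and take the larger.

### C.1 A family of models

Let $E_\ell=u_\ell v_\ell^\top$ for $\ell\in[d]$, and let $E_0=u_2v_1^\top$. The pair $(U,V)$ is regular by Section A.1. So no two columns of $U$, or of $V$, are parallel, and every rank-one matrix in the span of $E_1,\dots,E_d$ is a multiple of one of them. Hence $E_0,\dots,E_d$ are linearly independent. Choose $G$ with
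$$\langle G,E_0\rangle=\langle G,E_1\rangle=0,\qquad \langle G,E_\ell\rangle=1\quad(\ell\ge2).$$

For small $\phi\ge0$, put $F_\ell=E_\ell$ for $\ell\ge3$ and
$$F_1=E_1+\phi E_0=(u_1+\phi u_2)v_1^\top,\qquad F_2=E_1+E_2=F_1+u_2(v_2-\phi v_1)^\top.$$
Obtain $U_\phi,V_\phi$ from $U,V$ by replacing $u_1$ and $v_2$ with the unit vectors along $u_1+\phi u_2$ and $v_2-\phi v_1$. The ranks do not change.

Let $p'=\lfloor p/d_1\rfloor-k_A$. Consider $h\in\mathbb R^{p'}$ such that $\epsilon=|h|_2$ is small and
$$|h|_\infty\le k_A^{-1/2},\qquad [h]_\iota\le k_A^{1-\iota/2}.\tag{S.9}$$
With $\mathbf 1_k$ the vector of $k$ ones, define
$$P_h=I_{d_1}\otimes\begin{pmatrix}(1-\epsilon^2)^{1/2}k_A^{-1/2}\mathbf 1_{k_A}\\ h\end{pmatrix},\qquad Q_0=I_{d_2}\otimes k_B^{-1/2}\mathbf 1_{k_B},$$
padded with zero rows to have $p$ and $q$ rows. Both have orthonormal columns.

Let $\eta_{t,\ell},\chi_t,\chi_t'$ be independent standard normal variables, and put $f_{t,\ell}=\eta_{t,\ell}+\eta_{t-\ell,\ell}$. Let $\Xi_t$ be $p\times d_2$ matrices, independent of each other and of these variables. They vanish on the nonzero rows of $P_0$ and have independent standard normal entries elsewhere. Set
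$$Y_t=P_h\Big(\sum_{\ell=1}^df_{t,\ell}F_\ell\Big)Q_0^\top+\big\{\tau P_0(\chi_tE_1+\chi_t'E_0)+\nu_B\Xi_t\big\}Q_0^\top,\qquad \xi_t=\langle G,P_0^\top Y_tQ_0\rangle.$$
This is a stationary, $d$-dependent Gaussian model of the form (1). Its loadings are $A=P_hU_\phi$ and $B=Q_0V_\phi$, and its noise is i.i.d. and independent of the factors. We check that it lies in $\mathcal P$.

*Tails.* The entries of $Y_t$ have bounded variance, because $\tau^2\le k_Ak_B$ and $\nu_B^2\le k_B$. Every unit projection of $\vec Y_t$ has standard deviation at most $C(1+\tau+\nu_B)\le C\nu$. Also $\xi_t=(1-\epsilon^2)^{1/2}\sum_{\ell\ge2}f_{t,\ell}$ has bounded variance.

*Singular values.* For $k\ge1$, the covariance of $f_{t,\ell}$ and $f_{t-k,m}$ is one if $\ell=m=k$ and zero otherwise. With $H_k=P_hF_kQ_0^\top$, it follows that
$$S_k=(1-\epsilon^2)^{1/2}H_k\quad(2\le k\le d),\qquad \Sigma(k)=\vec H_k\vec H_k^\top\quad(1\le k\le d),$$
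and these matrices vanish at all other positive lags. The column and row spaces of $F_2$ are spanned by $u_1,u_2$ and by $v_1,v_2$. So the fixed matrices $F_2,\dots,F_d$ jointly have column space $\mathbb R^{d_1}$ and row space $\mathbb R^{d_2}$. Moreover, $F_1,\dots,F_d$ are linearly independent, uniformly for small $\phi$. This gives all the required upper and lower bounds on singular values.

*Identification.* At $\phi=0$, the quantity $\sigma_{d(d-1)/2}(\Omega)$ is positive for every choice of orthonormal bases. By compactness and continuity it is bounded below for small $\phi$. The same holds for $\sigma_d(V_\phi\odot U_\phi)$.

*Sparsity.* By (S.9), each column of $P_h$ has entries at most $k_A^{-1/2}$ in modulus and satisfies $[\,\cdot\,]_\iota\le2k_A^{1-\iota/2}$. The analogous bounds hold for $Q_0$. The formulas for $S_k$ and $\Sigma(k)$ then give (4) for large $L$.

### C.2 The first term

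Take $\phi=0$. For a small constant $c_1$, let $\lambda=c_1\nu_B\delta$ and $m=\lfloor k_A^{1-\iota/2}\lambda^{-\iota}\rfloor$. For large $n$ we have $n^{-1/2}\le\lambda\le k_A^{-1/2}$, so $k_A\le m\le p^{1-c_0}$. Every $h\in\{0,\lambda\}^{p'}$ with $m$ nonzero entries satisfies (S.9), and $\epsilon=m^{1/2}\lambda\asymp\rho_A$.

We use Lemma 4.10 of Massart (2007). For $m\le p'/4$, it provides a set $\mathcal H$ of such vectors with pairwise Hamming distances at least $m/2$ and $\log|\mathcal H|\ge0.233\,m\log(p'/m)$. Here this gives $\log|\mathcal H|\ge cm\log p$, with $c$ independent of $c_1$.

For distinct $h,h'\in\mathcal H$, we have $P_h^\top P_{h'}=(1-|h-h'|_2^2/2)I_{d_1}$. Hence $|P_hu-P_{h'}u'|_2\ge|h-h'|_2$ for all unit vectors $u,u'$. Therefore
$$\mathcal D(P_hU,P_{h'}U)\ge\epsilon/\sqrt2.$$

Revealing $(f,\chi,\chi')$ can only increase the Kullback–Leibler divergence between two of these models. Given these variables, the models differ by a mean shift on the rows where $\Xi_t$ is random. The divergence is thus at most
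$$Cn|h-h'|_2^2/\nu_B^2\le Cc_1^2m\log p.$$
For small $c_1$ this is at most $\frac14\log|\mathcal H|$. Since $\mathcal D$ satisfies the triangle inequality, Fano's inequality shows that every estimator has $\mathcal D(\hat A,A)\ge c\rho_A$ with probability at least $1/2$ at some $h\in\mathcal H$.

### C.3 The second term

Take $h=0$, and compare $\phi=0$ with $\phi=c_2\tau^2n^{-1/2}\to0$. No two columns of $U$ are parallel, so $\mathcal D(P_0U,P_0U_\phi)\ge c\phi$.

The data are equivalent to $\Xi_t$ together with the coordinates of $P_0^\top Y_tQ_0$ in the fixed linearly independent system $E_0,E_1,F_2,\dots,F_d$. These coordinates are
$$\phi f_{t,1}+\tau\chi_t',\quad f_{t,1}+\tau\chi_t,\quad f_{t,2},\ \dots,\ f_{t,d}.$$
The first two are independent of everything else, and the law of everything else is free of $\phi$. Over $t\in[n]$, the first two form a centered Gaussian vector of length $2n$. Its covariance $\Upsilon_\phi$ satisfies $\Upsilon_0\succeq\tau^2I$ and $\|\Upsilon_\phi-\Upsilon_0\|_2\le C\phi$. For large $n$, the divergence is therefore at most
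$$\|\Upsilon_0^{-1/2}(\Upsilon_\phi-\Upsilon_0)\Upsilon_0^{-1/2}\|_F^2\le Cn\phi^2/\tau^4=Cc_2^2.$$
For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then has $\mathcal D(\hat A,A)\ge c\tau^2n^{-1/2}$ with probability at least $1/4$ under one of the two models. ∎

### C.4 The claim in Remark 2

Take $\nu=1$ and $\phi=0$. Choose $h$ as in Section C.2, but with $\lambda=k_B^{1/2}\delta$. If $\Pi_{1,n}\to0$, then (S.9) holds and $\epsilon\asymp(k_Ak_B\delta^2)^\beta$.

Outside the nonzero rows of $P_0$, the entries of $S_k$ are $O(\delta)$. By Lemma B1, so are those of $\hat S_k$ w.h.p. CDHY threshold $\hat S_k$ at a sufficiently large multiple of $\delta$, which sets these rows to zero. When the ranks are selected correctly, their estimated loadings lie w.h.p. in the column space of the thresholded matrices. Their error is therefore at least $\epsilon\asymp k_B^\beta R_A$. ∎

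## D Proof of Theorem 3

(i) By (2) and Condition 5, $\Sigma$ has rank $d$. Apply Proposition 2 to $\Sigma$ and to $\Sigma^\top$. The two effective sparsities have product of order $k_*=(s_3s_4)^{1/(1-\iota)}$, and $k_*\ge c$. The singular value decomposition of $\Sigma$ then gives $[\Sigma]_\iota\le Ck_*^{2\beta}$. By Lemmas B1 and B2, w.h.p.
$$\|\mathcal T_{C_*\delta}(\hat\Sigma)-\Sigma\|_F\le C(k_*\delta^2)^\beta=C\Pi_{2,n}^\gamma.\tag{S.10}$$
Note that $\Pi_{2,n}^\gamma\ge c\delta$. Proposition 3 with $(U,V,F)=(A,B,\Gamma)$ proves the claim.

(ii) Apply part (i) to the first third. After relabelling the true columns and changing their signs, we have $\|\tilde A-A\|_F+\|\tilde B-B\|_F=o_p(1)$. Put $U=\tilde A^\top A$ and $V=\tilde B^\top B$. By Proposition 1(ii) and (iii), $(U,V)$ is $\kappa^2/2$-regular w.h.p.

The population counterpart of the matrix in Step 2′ is
$$N=(\tilde B\otimes\tilde A)^\top\Sigma\tilde G=(V\odot U)F,\qquad F=\Gamma\tilde G.$$
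By (S.10), $\sigma_d(\Sigma\tilde G)\ge\kappa/2$. Since $\|B\odot A\|_2\le d^{1/2}$, we get $\sigma_d(F)\ge c$, and hence $\sigma_d(N)\ge c$.

Split each column of $\tilde G$ into its $\tilde K$ lag blocks, each of norm at most one. As $\nu$ is bounded, Lemma B1(b) gives $\eta=O_p(n^{-1/2})$ in Proposition 3. So $\eta\le\delta\ll c_n$ w.h.p., and the proposition applies. It yields
$${\rm mat}(\Sigma\tilde Gh_\ell)\tilde B\hat v_\ell=A\,{\rm diag}(Fh_\ell)V^\top\hat v_\ell=g_\ell'a_\ell+\Delta_\ell,$$
where $g_\ell'=g_\ell v_\ell^\top\hat v_\ell$ satisfies $c\le|g_\ell'|\le C$, and $|\Delta_\ell|_2\le C\eta$.

Now consider the $i$-th entry of ${\rm mat}\{(\hat\Sigma-\Sigma)\tilde Gh_\ell\}\tilde B\hat v_\ell$. It is a combination, with bounded coefficients, of a bounded number of terms $D_k(\tilde b_j\otimes e_i,w')$, where $w'$ is a lag block of a column of $\tilde G$. By Lemma B1(b), all these terms are at most $C\delta$ in modulus w.h.p. Therefore
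$$|\hat H_\ell\tilde B\hat v_\ell-g_\ell'a_\ell|_\infty\le C_*\delta.$$
Lemma B2 and (S.8) give the bound for $\check a_\ell$. The bound for $\check b_\ell$ follows by symmetry. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma B1

We use the deviation inequality at the start of Section D.1 of the supplement to CDHY, which goes back to Chang, He, Yang and Yao (2023). Consider a possibly nonstationary series whose coordinates have tails at most $C\exp(-cx^{r_1})$ and whose mixing coefficients are at most $C\exp(-ck^{r_2})$. The error $D$ of any entry of its sample autocovariance at a fixed lag satisfies
$$\mathbb P(|D|\ge x)\le C\exp(-cnx^2)+C\exp\{-c(nx)^r\},\qquad 0<x<1,$$
where $r\in(0,1)$ depends only on $(r_1,r_2)$.

In case (a), apply this to the bivariate series $(w^\top\vec Y_t/M,\ w'^\top\vec Y_t/M')$, with $D=D_k(w,w')/(MM')$. Write $\|\cdot\|_m$ for the $L^m$ norm. Hölder's inequality gives $\|D\|_{2m}\le Cm^{2/r_1}$. Integrate the tail bound over $(0,1)$, and use the Cauchy–Schwarz inequality on $\{|D|\ge1\}$. We obtain
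$$\mathbb E|D|^m\le(Cm/n)^{m/2}+(Cm^{1/r}/n)^m+(Cm^{2/r_1})^me^{-cn^r}.$$
It follows that, for $2\le m\le n^{r/2}$,
$$\|D_k(w,w')\|_m\le CMM'(m/n)^{1/2}=:b_m.\tag{S.11}$$

In case (b), let $m\le2\lceil\log(pq)\rceil$ be even. Expanding the random vectors in coordinates gives $D_k(w,w')=\sum_jW_jX_j$ with at most $(pq)^2$ terms. Here $W_j\in[-1,1]$ depends on the first third and $X_j$ depends on the last third. By (S.11), $\|X_j\|_{2m}\le Cb_m$.

Expand the $m$-th power into at most $(pq)^{2m}$ monomials. To each one apply the inequality of Davydov (1968),
$$|{\rm Cov}(W,X)|\le C\alpha^{1/2}\|W\|_\infty\|X\|_2,$$
where $\alpha$ is the mixing coefficient between $W$ and $X$. The products of expectations add up to the $m$-th moment that would result if the two thirds were independent. That moment is at most $(Cb_m)^m$, by conditioning on the first third and using (S.11). Hence
$$\mathbb E\{D_k(w,w')^m\}\le(Cb_m)^m\big\{1+C(pq)^{2m}\alpha(\lfloor n/3\rfloor)^{1/2}\big\}.$$
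The last factor tends to one, because $\log^2(pq)\ll n^{r_2}$. So (S.11) holds in case (b) for these $m$, with a larger constant.

In both cases, $m=2$ gives the first assertion. For $m=2\lceil\log(pq)\rceil$, Markov's inequality gives
$$\mathbb P\{|D_k(w,w')|>e^2b_m\}\le(pq)^{-4}.$$
A union bound gives the second assertion. ∎

### E.2 Proof of Lemma B2

If $|\hat h-h|\le\mu$, then $\mathcal T_\mu(\hat h)$ lies between $0$ and $h$, and it is within $2\mu$ of $h$. Its squared error is therefore at most $\min(h^2,4\mu^2)\le|h|^\iota(2\mu)^{2-\iota}$. Sum over the entries and use $2-\iota=4\beta$. ∎
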